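\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}
\title[A one-sample proof for max-min operators]{A One-Sample Proof of
Convergence for Multivariate Max-Min Neural Network Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the theorem of Yadav, Singh and Dai
on pointwise and uniform convergence of multivariate max-min neural network
operators. The value of such an operator always lies between the value being
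approximated and a single sample whose weight is at least the error.
Convergence follows at once, with no max-min calculus, no splitting of the
index set and no decay rate for the kernel. The same sample gives their
quantitative estimate, with the same constant, and their results on
quasi-interpolation.
\end{abstract}
\maketitle

\section{Introduction and Preliminaries}

A neural network operator approximates a function by a network whose
coefficients are samples of that function. Its neurons are usually activated
by a \emph{sigmoidal function}, that is, a function $\mu:\R\to\R$ with limit
$0$ at $-\infty$ and limit $1$ at $+\infty$.

Linear operators of this kind go back to Cardaliaguet and Euvrard \cite{CE}.
Their multivariate theory was developed by Anastassiou \cite{An} and by
Costarelli and Spigler \cite{CS}. Bede et al.\ \cite{BNDD} proposed replacing
sums by maxima and products by minima in approximation operators, and
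G\"ok\c{c}er and Duman \cite{GD} gave a general approximation theorem in the
max-min setting. For neural network operators, Costarelli and Vinti \cite{CV}
treated the max-product case and Aslan \cite{As} the univariate max-min case.
Yadav, Singh and Dai \cite{YSD} then extended Aslan's results to several
variables. Related results for multidimensional sampling operators are
announced in the conference abstract \cite{AE}. Our purpose is to give a
simpler proof of the main result of \cite{YSD}, Theorem~\ref{thm:main} below.

We write $\vee$ for maximum or supremum, $\wedge$ for minimum, $\|\cdot\|_2$
for the Euclidean norm and $\|\cdot\|$ for the supremum norm. Let
\[
\cR:=[a_1,b_1]\times\dots\times[a_r,b_r],\qquad
J_n:=\{\bar k\in\Z^r:\ \bar k/n\in\cR\},
\]
where $n$ is always taken large enough that $J_n\ne\emptyset$. The kernels
generated by $\mu$ are
\[
\varphi_\mu(t):=\frac{\mu(t+1)-\mu(t-1)}{2},\qquad
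\rho_\mu(\bar x):=\varphi_\mu(x_1)\cdots\varphi_\mu(x_r).
\]
As in \cite{YSD}, $\mu$ is a non-decreasing sigmoidal function with
$\mu(2)>\mu(1)$, and
\begin{enumerate}
\item[(a)] $\mu-\frac12$ is odd;
\item[(b)] $\mu$ belongs to $C^2(\R)$ and is concave on $[0,\infty)$;
\item[(c)] there is $\alpha>0$ with $\mu(t)=O(|t|^{-\alpha})$ as
$t\to-\infty$.
\end{enumerate}

\begin{definition}[\cite{YSD}]\label{def:op}
For $\bar y\in\cR$ and $\bar k\in J_n$, put
\begin{equation}\label{eq:w}
D_n(\bar y):=\bigvee_{\bar d\in J_n}\rho_\mu(n\bar y-\bar d),\qquad
w_{\bar k}:=\frac{\rho_\mu(n\bar y-\bar k)}{D_n(\bar y)}.
\end{equation}
The max-min neural network operator acts on $h:\cR\to[0,1]$ by
\begin{equation}\label{eq:L}
\cL_n(h;\bar y):=\bigvee_{\bar k\in J_n}
\bigl[h(\bar k/n)\wedge w_{\bar k}\bigr].
\end{equation}
We denote the error by $E_n(\bar y):=|\cL_n(h;\bar y)-h(\bar y)|$.
\end{definition}

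The convergence proof in \cite{YSD} has two stages. First, pseudo-linearity
of $\cL_n$, the triangle inequality and two quoted inequalities for
differences of maxima and of minima are combined to give
\begin{equation}\label{eq:old}
E_n(\bar y)\le\bigvee_{\bar k\in J_n}
\bigl[\,|h(\bar k/n)-h(\bar y)|\wedge w_{\bar k}\bigr].
\end{equation}
Second, this maximum is split into a near part and a far part. The far part
is estimated by kernel lemmas quoted from \cite{CV}, which rest on the bell
shape of $\varphi_\mu$ and on (c). The proofs for the Kantorovich and
exponential variants in \cite{ADE,PS} follow the same plan.

Instead of estimating a maximum, we look at an index where it is attained. If
the operator overshoots, we take a maximizing index in \eqref{eq:L}. If it
undershoots, we take a maximizing index in \eqref{eq:w}. This choice
(Lemma~\ref{lem:one}) replaces the whole first stage and leaves no maximum to
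split. It also retains information that \eqref{eq:old} loses
(Example~\ref{ex:loss}).

The undershooting case uses a device familiar from max-product theory, that
of bounding the operator below by a term of weight one; see \cite{BCG} and
\cite[Lemma~4.1]{BV}. About the kernel we need only the two facts in the next
lemma. Both are known \cite{CV}, as is the deduction of (ii) from a lower
bound on $[-1,1]$ \cite{CCGV}. We obtain that lower bound from the usual
argument for subadditivity of concave functions, so the bell shape of
$\varphi_\mu$ is not needed. None of our proofs relies on a cited result.

\begin{lemma}\label{lem:ker}
\leavevmode
\begin{enumerate}
\item[(i)] $\rho_\mu\ge0$, and $\rho_\mu(\bar x)\to0$ as
$\|\bar x\|_2\to\infty$.
\item[(ii)] $D_n(\bar y)\ge\kappa:=[\varphi_\mu(1)]^r>0$ for every
$\bar y\in\cR$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) As $\mu$ is non-decreasing and sigmoidal, $0\le\varphi_\mu\le1$ and
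$\varphi_\mu(t)\to0$ as $|t|\to\infty$. Now use
$0\le\rho_\mu(\bar x)\le\varphi_\mu(x_i)$, where $x_i$ is a coordinate of
largest modulus.

(ii) We have $2\varphi_\mu(1)=\mu(2)-\mu(0)>0$. The function
$g:=\mu-\frac12$ is odd, and by concavity
$g(s)\ge\frac s2\,g(2)=s\,\varphi_\mu(1)$ for $0\le s\le2$. Hence
\[
\varphi_\mu(t)=\frac{g(1+t)+g(1-t)}{2}\ge\varphi_\mu(1),\qquad |t|\le1 .
\]
The interval $[na_i,nb_i]$ contains $ny_i$ and an integer, so it contains an
integer $d_i$ with $|ny_i-d_i|\le1$. Then $\bar d\in J_n$ and
$\rho_\mu(n\bar y-\bar d)\ge\kappa$.
\end{proof}

In particular, the weights in \eqref{eq:w} are well defined and lie in
$[0,1]$.

\section{Convergence of the multivariate max-min operators}

This section is devoted to the following result, which is
\cite[Theorem~2.1]{YSD}.

\begin{theorem}\label{thm:main}
If $h:\cR\to[0,1]$ is continuous at $\bar y_0\in\cR$, then
$\cL_n(h;\bar y_0)\to h(\bar y_0)$ as $n\to\infty$. If $h$ is continuous on
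all of $\cR$, then $\|\cL_n(h)-h\|\to0$.
\end{theorem}

We first show that a single sample accounts for the error.

\begin{lemma}\label{lem:one}
For every $h:\cR\to[0,1]$ and $\bar y\in\cR$ there is $\bar k\in J_n$ such
that
\begin{align}
|h(\bar k/n)-h(\bar y)|&\ge E_n(\bar y),\label{eq:A}\\
\rho_\mu(n\bar y-\bar k)&\ge
\kappa\,\bigl[\cL_n(h;\bar y)\vee h(\bar y)\bigr]
\ge\kappa\,E_n(\bar y).\label{eq:B}
\end{align}
\end{lemma}

\begin{proof}
Write $L:=\cL_n(h;\bar y)$. If $L\ge h(\bar y)$, choose $\bar k$ with
$L=h(\bar k/n)\wedge w_{\bar k}$. Then
\[
h(\bar y)\le L\le h(\bar k/n),\qquad w_{\bar k}\ge L .
\]
If $L<h(\bar y)$, choose $\bar k$ with $w_{\bar k}=1$. Its term in
\eqref{eq:L} is $h(\bar k/n)$, so
\[
h(\bar k/n)\le L<h(\bar y),\qquad w_{\bar k}\ge h(\bar y).
\]
In both cases $L$ lies between $h(\bar y)$ and $h(\bar k/n)$, which gives
\eqref{eq:A}. Also $w_{\bar k}\ge L\vee h(\bar y)\ge|L-h(\bar y)|$, which
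gives \eqref{eq:B} because $D_n(\bar y)\ge\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $\varepsilon>0$, use Lemma~\ref{lem:ker}(i) to choose
$T=T(\varepsilon)>0$ with $\rho_\mu(\bar x)<\kappa\varepsilon$ for
$\|\bar x\|_2>T$. If $E_n(\bar y)\ge\varepsilon$, then Lemma~\ref{lem:one}
provides a point $\bar z=\bar k/n\in\cR$ with
\[
\|\bar z-\bar y\|_2\le T/n\qquad\text{and}\qquad
|h(\bar z)-h(\bar y)|\ge\varepsilon .
\]
If $h$ is continuous at $\bar y=\bar y_0$, no such point exists once $n$ is
large. If $h$ is continuous on $\cR$, it is uniformly continuous, and no such
pair $(\bar y,\bar z)$ exists once $n$ is large.
\end{proof}

\begin{remark}\label{rem:gen}
We have used neither (c) nor differentiability. Symmetry and concavity served
only to bound $\varphi_\mu$ below on $[-1,1]$; compare
\cite[Remark~4.5]{YSD}. In fact, Theorem~\ref{thm:main} holds for every
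non-decreasing sigmoidal $\mu$ with
\begin{equation}\label{eq:weak}
\mu(-1)<\mu(0)<\mu(1).
\end{equation}
Indeed, for $|t|\le1$ the interval $[t-1,t+1]$ contains $[-1,0]$ or $[0,1]$.
So the proof goes through with
$\kappa=2^{-r}\bigl[(\mu(0)-\mu(-1))\wedge(\mu(1)-\mu(0))\bigr]^r$.
\end{remark}

\section{Rate of approximation for the multivariate max-min operators}

We return to the assumptions of Section~1, with $\kappa=[\varphi_\mu(1)]^r$
and $\alpha$ as in (c). The modulus of continuity and the generalized
absolute moment are
\[
\omega_{\cR}(h,\delta):=
\sup_{\substack{\bar x,\bar y\in\cR\\ \|\bar x-\bar y\|_2\le\delta}}
|h(\bar x)-h(\bar y)|,\qquad
m_\alpha(\rho_\mu):=\sup_{\bar x\in\R^r}\rho_\mu(\bar x)\,\|\bar x\|_2^\alpha .
\]
This moment equals the one in \cite[Definition~1.3]{YSD}, since the points
$\bar y-\bar k$ appearing there fill $\R^r$. The next two statements contain
Theorem~3.1 and Corollary~3.2 of \cite{YSD}.

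\begin{theorem}\label{thm:rate}
The moment $m_\alpha(\rho_\mu)$ is finite, and for every $h:\cR\to[0,1]$ and
every $\delta>0$,
\[
\|\cL_n(h)-h\|\le\omega_{\cR}(h,\delta)\vee
\frac{m_\alpha(\rho_\mu)}{[\varphi_\mu(1)]^r\,(n\delta)^{\alpha}} .
\]
\end{theorem}

\begin{proof}
By (a) we have $2\varphi_\mu(t)\le\mu(1-|t|)$, so
$\varphi_\mu(t)|t|^\alpha$ is bounded by (c). If $x_i$ is a coordinate of
$\bar x$ of largest modulus, then
$\rho_\mu(\bar x)\|\bar x\|_2^\alpha\le
r^{\alpha/2}\varphi_\mu(x_i)|x_i|^\alpha$. Thus $m_\alpha(\rho_\mu)<\infty$.

Fix $\bar y$, take $\bar k$ from Lemma~\ref{lem:one}, and put
$s:=\|\bar k/n-\bar y\|_2$. By \eqref{eq:A} and \eqref{eq:B},
\begin{equation}\label{eq:two}
E_n(\bar y)\le\omega_{\cR}(h,s),\qquad
s^\alpha E_n(\bar y)\le\frac{m_\alpha(\rho_\mu)}{\kappa\,n^\alpha}.
\end{equation}
Use the first inequality if $s\le\delta$ and the second if $s>\delta$.
\end{proof}

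\begin{corollary}\label{cor:lip}
Let $0<\beta\le1$, and let $h:\cR\to[0,1]$ satisfy
$|h(\bar x)-h(\bar y)|\le M\|\bar x-\bar y\|_2^\beta$ on $\cR$. Then
$\|\cL_n(h)-h\|=O\bigl(n^{-\alpha\beta/(\alpha+\beta)}\bigr)$.
\end{corollary}

\begin{proof}
By \eqref{eq:two},
\[
E_n(\bar y)^{\alpha+\beta}\le
M^\alpha\bigl(s^\alpha E_n(\bar y)\bigr)^\beta\le
M^\alpha\bigl(m_\alpha(\rho_\mu)/\kappa\bigr)^\beta n^{-\alpha\beta}.
\qedhere
\]
\end{proof}

\begin{remark}\label{rem:pos}
If $h\ge\eta>0$, then \eqref{eq:B} gives
$\rho_\mu(n\bar y-\bar k)\ge\kappa\eta$. With $T(\eta)$ as in the proof of
Theorem~\ref{thm:main}, it follows that $s\le T(\eta)/n$. Hence, without
using (c), we get the Jackson-type estimate
\[
\|\cL_n(h)-h\|\le\omega_{\cR}\bigl(h,T(\eta)/n\bigr).
\]
Strict positivity is known to have a similar localizing effect on max-product
operators \cite{BCG,BV}.
\end{remark}

\section{Multivariate max-min quasi-interpolation operators}

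For $h:\R^r\to[0,1]$, the quasi-interpolation operator $\cP_n(h;\bar y)$ of
\cite{YSD} is given by \eqref{eq:w} and \eqref{eq:L} with $\R^r$ in place of
$\cR$ and $\Z^r$ in place of $J_n$. The following statement contains
Theorems~4.1 and~4.3 and Corollary~4.4 of \cite{YSD}.

\begin{theorem}
If $h:\R^r\to[0,1]$ is continuous at $\bar y_0$, then
$\cP_n(h;\bar y_0)\to h(\bar y_0)$. If $h$ is uniformly continuous, then
$\|\cP_n(h)-h\|\to0$. Theorem~\ref{thm:rate} and Corollary~\ref{cor:lip} hold
with $\cP_n$ and $\R^r$ in place of $\cL_n$ and $\cR$.
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:ker}(ii), take $d_i=\lfloor ny_i\rfloor$. For fixed $n$ and
$\bar y$, the numbers $\rho_\mu(n\bar y-\bar k)$ and
$h(\bar k/n)\wedge w_{\bar k}$ are non-negative, and they tend to $0$ as
$\|\bar k\|_2\to\infty$ by Lemma~\ref{lem:ker}(i). So the suprema in
\eqref{eq:w} and \eqref{eq:L} are attained, and the proof of
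Lemma~\ref{lem:one} applies. The later proofs used compactness of $\cR$ only
to obtain uniform continuity, which is now assumed.
\end{proof}

\section{Examples}

The first example concerns the scope of the proof. The second shows that
Lemma~\ref{lem:one} says more than \eqref{eq:old}.

\begin{example}
Condition \eqref{eq:weak} holds for every strictly increasing sigmoidal
function, including the logistic function and the non-symmetric Gompertz
functions. It also holds for the ramp and three-step functions of
\cite[Section~5]{YSD}, whose values at $-1,0,1$ are $0,\frac12,1$. Finally,
it holds for
\[
\mu(t)=\tfrac12+\tfrac1\pi\arctan(\operatorname{arsinh}t).
\]
Here $\mu(-t)\sim1/(\pi\log t)$ as $t\to+\infty$, so (c) fails for every
$\alpha>0$. By Remark~\ref{rem:gen}, Theorem~\ref{thm:main} is valid for all
these activations.
\end{example}

\begin{example}\label{ex:loss}
Let $\mu$ be the logistic function, $\cR=[0,1]$ and $h(y)=(1+y)/2$.
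Remark~\ref{rem:pos} gives $\|\cL_n(h)-h\|=O(1/n)$. On the other hand, fix an
integer $k\ge1$. At $y=0$ we have $w_k\ge\varphi_\mu(-k)>0$ for all $n\ge k$,
so the right-hand side of \eqref{eq:old} is at least $k/(2n)$ for large $n$.
As $k$ is arbitrary, that bound is not $O(1/n)$.
\end{example}

\section*{Conclusion}

An error of size $\varepsilon$ in a max-min neural network operator forces
the function to vary by at least $\varepsilon$ within distance
$T(\varepsilon)/n$. This follows from the choice of one index, once the
kernel is known to vanish at infinity and the denominator to stay away from
zero. It proves the convergence theorem of \cite{YSD} in full and under weaker
hypotheses on the activation. The same index yields the rates and the
quasi-interpolation results of that paper.

\end{document}
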